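# Interactions of all orders at the sparse linear rate: high dimensional classification under random shifts of independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose each data vector is the sum of a random shift and a noise vector with independent components. The shift has bounded components and lies in a fixed $\ell_r$ ball, but its joint distribution with the class label is otherwise arbitrary. The Bayes rule can then involve all $p$ features and interactions of every order. We take $p\ge n$, $\log p=o(n)$ and $1\le r<2$, and allow unknown noise densities subject to a regularity condition that covers the normal and Cauchy cases. We show that the minimax excess error rate is of order $(n^{-1}\log p)^{(2-r)/4}$. This is also the rate when the shift is nonrandom, the noise is normal and the Bayes rule is linear. If the features share a noise distribution, or a sample of pure noise is available, a bottom-up method attains the rate using, with high probability, $p\,n^{3/2+o(1)}$ operations. It rests on a form of heredity that follows from the model. In general the method needs an approximation to one value of each noise characteristic function. Accuracy of a fixed power of $n^{-1}\log p$ suffices for polynomial running time, and for statistical query algorithms it is necessary.

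KEYWORDS. Bayes rule, feature selection, heredity, interaction, location mixture, minimax rate, statistical query, thresholding.

SHORT TITLE. Classification under random shifts.

## 1 Introduction

Optimal classification with many more features than observations is best understood for linear rules. The standard example has two normal populations, with identity covariance, whose means differ by a vector in an $\ell_r$ ball. Thresholding estimates that vector with squared error of order $(n^{-1}\log p)^{1-r/2}$ (Donoho and Johnstone (1994)). Once interactions are admitted there are $2^p$ sets of features to consider. It is then usual to bound the order of interaction, or to assume heredity, meaning that interacting features also have main effects.

Chatterjee and Hall (2009) sought a more flexible approach. They wanted a nonparametric classifier, built from the bottom up, that could exploit any interaction and approach the Bayes error when a few features carry most of the information and all the others supply the rest. They proposed forward selection by leave-one-out error. Their theorem covers $o(\log n)$ selected features, in a model where the populations differ by a fixed, square-summable translation of independent noise. The log likelihood ratio in that model is additive. Their theorem therefore does not say whether interactions can be found, or at what cost in accuracy and computing time.

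We answer these questions for the model obtained by making the translation random. It may vary between individuals, its components may be dependent in any way, and it may be related to the label in any way. We require only that its components be bounded and that it lie in an $\ell_r$ ball. The noise components remain independent, with unknown but regular densities.

For $p\ge n$ and a ball of fixed radius there are three conclusions. First, for $1\le r<2$, interactions do not change the minimax rate. Secondly, that rate can be reached in $p\,n^{3/2+o(1)}$ operations if the features share a noise density, as they do in Chatterjee and Hall's model, or if pure noise can be sampled. Thirdly, information about the noise is what makes the search fast. Without it the rate is unchanged, but no statistical query algorithm attains it with polynomially many queries.

The search ignores the labels. It grows sets of features that tend to depart from pure noise together. A useful interaction need not be detectable in this way. We prove, however, that it splits into two detectable sets, possibly empty, and one further feature. Under either of the two assumptions above there are only $O(n^{1/2})$ detectable sets, of all sizes combined.

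Square-summable translations go back to Shepp (1965), and mixture models for the classes to Hastie and Tibshirani (1996), among others. For normal location mixtures, Doss et al. (2023) obtain optimal rates with boundedly many components and $p\le n$, and Do and Dao (2026) study polynomial-time density estimation. Saha and Guntuboyina (2020) allow general mixing distributions, with bounds that grow exponentially in $p$. Azizyan et al. (2013) and Verzelen and Arias-Castro (2017) treat two components with a sparse mean difference. Pairwise interactions are selected under heredity by Bien et al. (2013) and Hao and Zhang (2014), and without it by Thanei et al. (2018). The closest ideas to our search are the use of variances to reveal interacting features (Jiang and Liu (2014); Fan et al. (2015)) and diagonal thresholding (Johnstone and Lu (2009)). We know of no earlier method that is rate-optimal and runs in polynomial time for $p\ge n$ with an arbitrary mixing distribution on an $\ell_r$ ball, even for known normal noise.

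Several of our tools are borrowed. Growing sets under a monotone criterion is the Apriori algorithm of Agrawal and Srikant (1994), applied to noisy data by Rizvi and Haritsa (2002). The final estimator uses wavelet thresholding (Donoho et al. (1996)) on a rank scale (Autin et al. (2010)). The passage from $\ell_r$ summability of a sequence to summability of its products is familiar from Cohen et al. (2010). Our computational lower bound adapts the parity argument of Kearns (1998) and Blum et al. (1994).

## 2 Model and motivation

### 2.1 Random shifts and the Bayes benchmark

Let $L\in\{1,2\}$ be the label of a $p$-vector $X$, and write $\Pi_j$ for the population with label $j$. We assume that

$$X=\nu+W, \tag{2.1}$$

where $W$ is independent of $(\nu,L)$ and has independent components with unknown densities $\phi_1,\ldots,\phi_p$. The distribution of $(\nu,L)$ is arbitrary, except that for some $0<r\le 2$ and $s\ge1$,

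$$\max_k|\nu_k|\le 1\quad\text{and}\quad \sum_{k=1}^p|\nu_k|^r\le s\qquad\text{with probability 1.} \tag{2.2}$$

In particular $\sum_k\nu_k^2\le s$. We observe $2n$ independent copies $(X_i,L_i)$ of $(X,L)$. Throughout, $3\le n\le p$ and

$$\lambda=(n^{-1}\log p)^{1/2}.$$

Put $g(x)=P(L=1\mid X=x)$. The Bayes rule assigns a new vector $Z$ to $\Pi_1$ when $g(Z)>\frac12$. For a classifier Cl, let $\mathrm{exc}(\mathrm{Cl})$ be its error rate, averaged over the training data, minus that of the Bayes rule. For an estimator $\hat g$, let $\mathrm{mse}(\hat g)=E\{\hat g(Z)-g(Z)\}^2$. If Cl is obtained by substituting $\hat g$ for $g$, then by Theorem 2.2 of Devroye et al. (1996),

$$\mathrm{exc}(\mathrm{Cl})\le 2\,\mathrm{mse}(\hat g)^{1/2}. \tag{2.3}$$

### 2.2 Motivating examples

Chatterjee and Hall's example has a common noise density, $\nu=0$ on $\Pi_1$, and $\nu$ constant on $\Pi_2$. Even there many features are needed. Take standard normal noise, equal priors, and $2q$ shifts equal to $(2q)^{-1/r}$, and put $\delta=(2q)^{1/2-1/r}$. The Bayes error is $\Phi(-\delta/2)$, where $\Phi$ is the standard normal distribution function. A rule using $q$ features has error at least $\Phi(-\delta/\sqrt8)$. So if $q=O(\log n)$, the worst-case excess error decreases no faster than a power of $1/\log n$.

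In a second example each individual has its own set of at most $s$ shifted features, drawn from an arbitrary distribution that depends on the class. Every feature can then be informative, and the number of subpopulations can far exceed $n$.

For a third, let $\nu_k=\beta_k\xi_k$, where the $\xi_k$ are independent random signs and the constants $\beta_k$ satisfy (2.2). Let $L$ be any function of the $p$ signs. If $L$ records the sign of $\prod_{k\in S}\xi_k$, then every set of features that omits a member of $S$ has Bayes error $\frac12$. Error rate gives forward selection no guidance until all but one of the members of $S$ have been chosen.

## 3 Methodology

### 3.1 Calibrating the noise

Split the sample into halves, $i\le n$ and $i>n$. The method has one tuning constant, $\kappa\ge100$, and we assume that $\kappa\lambda\le\frac12$.

Put $c_k=E\exp(\mathrm iW_k)$ and $\chi_k=E\exp(\mathrm iX_k)$, where $X_k$ denotes the $k$th component of $X$. Let $\hat\chi_k$ be the first-half average of $\exp(\mathrm iX_{ik})$. Hoeffding's inequality, applied to real and imaginary parts, gives $\max_k|\hat\chi_k-\chi_k|\le4\lambda$ with probability at least $1-4p^{-3}$.

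We need complex numbers $\hat c_k$ with $|\hat c_k|\le1$, computed from the first half or from separate, independent data, and a known $\eta\in[4\lambda,1]$, such that

$$P\Big(\max_k|\hat c_k-c_k|>\eta\Big)\le B/n \tag{3.1}$$

for a constant $B\ge1$. There are three main cases.

(i) If the $\phi_k$ are identical, take every $\hat c_k$ equal to $p^{-1}\sum_k\hat\chi_k$. We have $p^{-1}\sum_k|\chi_k-c_k|\le p^{-1}\sum_kE|\nu_k|\le(s/p)^{1/2}$. So (3.1) holds with $\eta=5\lambda$ as soon as $\log p\ge s$.

(ii) If $n$ vectors of pure noise are available, their empirical characteristic functions give $\eta=4\lambda$. The $\phi_k$ may then all be different.

(iii) If nothing is known, take $\hat c_k=0$ and $\eta=1$.

### 3.2 Bottom-up search for sets of features

Define

$$T_k(x)=\tfrac1{16}\Big[2|\hat c_k|^2-\mathrm{Re}\big\{\overline{\hat c_k}\,(e^{\mathrm ix}+\hat\chi_k)\big\}+7\eta\Big],\qquad \hat e(A)=\frac1n\sum_{i>n}\prod_{k\in A}T_k(X_{ik}), \tag{3.2}$$

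for $A\subseteq\{1,\ldots,p\}$. Note that $|T_k|\le1$.

We build a family $\mathcal H$ of sets, starting with the empty set. Whenever $A$ enters $\mathcal H$, we examine each $A'=A\cup\{k\}$ with $k$ larger than every element of $A$. We admit $A'$ if

$$\hat e(A')\ge2\kappa\lambda\,|A'|.$$

The process stops when there is nothing left to examine.

The family $\mathcal C$ of candidate interactions consists of the nonempty sets of the form

$$A_1\cup\{k\}\quad\text{or}\quad A_1\cup A_2\cup A_3,\qquad A_1,A_2,A_3\in\mathcal H,\quad 1\le k\le p. \tag{3.3}$$

Thus a core of features may interact with one another, while every other feature may enter alone or together with members of the core.

### 3.3 Empirical Bayes rule

Let $G_k$ be the distribution of $X_k$, and put $Q=G_1\times\cdots\times G_p$. Let $\Lambda_j$ be the density of $P(X\in\cdot\,,L=j)$ with respect to $Q$. Then $g=\Lambda_1/(\Lambda_1+\Lambda_2)$, and we estimate each $\Lambda_j$.

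Let $\hat G_k$ be the first-half empirical distribution function of feature $k$. Let $J$ be the largest integer with $2^{-J}\ge\kappa\lambda^2$. The dyadic intervals of level $l$ are the $2^l$ intervals of length $2^{-l}$ that partition $[0,1]$; they are closed on the left, and the last also contains 1. For such an interval $I$, let $\psi_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

An index $\alpha$ consists of a nonempty set $A$ and, for each $k\in A$, a dyadic interval $I_k$ of level $l_k\in\{0,\ldots,J-1\}$. Write $|\alpha|=\sum_{k\in A}l_k$ and $\epsilon=1/24$, and put

$$\Psi_\alpha(x)=\prod_{k\in A}\psi_{I_k}\{\hat G_k(x_k)\},\qquad \hat\theta_{j\alpha}=\frac{2^{|\alpha|}}n\sum_{i>n}\mathbf 1(L_i=j)\,\Psi_\alpha(X_i),\qquad \tau_\alpha=\kappa^{|A|}\lambda\,2^{(1/2+\epsilon)|\alpha|}.$$

Set $\tilde\theta_{j\alpha}=\hat\theta_{j\alpha}$ if $A\in\mathcal C$, $|\alpha|\le J$ and $|\hat\theta_{j\alpha}|>2\tau_\alpha$. Otherwise set $\tilde\theta_{j\alpha}=0$. With $\hat\pi_j$ denoting the second-half proportion of label $j$, define

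$$\hat\Lambda_j=\hat\pi_j+\sum_\alpha\tilde\theta_{j\alpha}\Psi_\alpha,\qquad \hat g=\frac{\hat\Lambda_1^+}{\hat\Lambda_1^++\hat\Lambda_2^+}. \tag{3.4}$$

Here the superscript denotes the positive part, and $0/0=\frac12$. Our classifier, $\widehat{\mathrm{Cl}}$, assigns $Z$ to $\Pi_1$ when $\hat g(Z)>\frac12$. Given the calibration, it uses neither $r$ nor $s$, and no maximal order of interaction is specified.

## 4 Theoretical properties

### 4.1 Heredity is a consequence of the model

Put

$$\zeta_k=|\nu_k|+E|\nu_k|,\qquad m_A=E\prod_{k\in A}\zeta_k .$$

We show in the appendix that $m_A$ controls the interaction among the features in $A$, and that this interaction needs to be estimated only when $m_A$ exceeds about $\lambda$.

Hold the first half and the calibration fixed, and let $w_k=E\{T_k(X_k)\mid\nu\}$. Apart from calibration error, $w_k$ equals

$$u_k=\tfrac1{16}|c_k|^2\,(2-\cos\nu_k-E\cos\nu_k), \tag{4.1}$$

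which is nonnegative and of the same order as $\zeta_k^2$. Since the noise components are independent, $\hat e(A)$ is unbiased for $e(A)=E\prod_{k\in A}w_k$. No cancellation occurs in this expectation, whatever the dependence among the shifts.

The difficulty is that a set with $m_A\approx\lambda$ can have $e(A)\approx\lambda^2$, far below the sampling error. Such a set will not enter $\mathcal H$. The next lemma shows that it can be assembled from pieces that do.

**Lemma 4.1.** *Let $w_1,\ldots,w_p$ be any random variables with values in $[0,1]$. Put $e(A)=E\prod_{k\in A}w_k$ and $y(A)=E\prod_{k\in A}w_k^{1/2}$, and let $A$ be nonempty.*

*(a) For each $k\in A$, $\;y(A)^2\le e(\{k\})\,e(A\setminus\{k\})$.*

*(b) There is a partition $A=A_1\cup\{k\}\cup A_2$, with $A_1$ and $A_2$ possibly empty, such that $\min\{e(A_1),e(A_2)\}\ge y(A)/|A|$.*

*Proof.* Part (a) is the Cauchy–Schwarz inequality. For (b), take $A=\{1,\ldots,d\}$ and put $Y=(w_1\cdots w_d)^{1/2}$. Let $K\ge1$ be the first index with $w_1\cdots w_K\le Y$. It exists because $Y^2\le Y$. Then $\prod_{h<K}w_h\ge Y$. Since the full product is $Y^2$, also $\prod_{h>K}w_h\ge Y$. Some fixed $k$ satisfies $E\{Y\,\mathbf 1(K=k)\}\ge y(A)/d$. Take $A_1=\{h:h<k\}$ and $A_2=\{h:h>k\}$. $\square$

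### 4.2 Whatever the interactions, the classifier attains the minimax rate

We assume that each $\phi_k$ is positive, and that $\log\phi_k$ is an indefinite integral of a function $\sigma_k$ of locally bounded variation. Let $N_k(x)$ be the supremum of $|\sigma_k|$ plus the total variation of $\sigma_k$, both taken over $[-|x|-1,|x|+1]$. We ask that, for all $k$,

$$E\exp\{170\,N_k(W_k)\}\le B,\qquad |c_k|\ge1/B. \tag{4.2}$$

The number 170 is merely convenient. The function $N_k$ is bounded for the Student's $t$, Cauchy, logistic and Laplace densities, and grows linearly for normal densities. The characteristic functions of these densities do not vanish, so each satisfies (4.2) for some $B$, at any scale.

Write $\bar r=\max(r,1)$.

**Theorem 4.1.** *Assume (2.1), (2.2), (3.1) and (4.2), and that $p\ge n\ge3$. There is a constant $\kappa_0(B)$ such that, if $\kappa\ge\kappa_0(B)$ and $\kappa\lambda\le\frac12$, then*

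$$\mathrm{mse}(\hat g)\le e^{D_1s}\Big\{\lambda+\sum_{A\ne\emptyset}D_1^{|A|}\min(m_A^2,\lambda m_A)\Big\}, \tag{4.3}$$

*and consequently*

$$\mathrm{mse}(\hat g)\le e^{D_2s}\lambda^{2-\bar r},\qquad \mathrm{exc}(\widehat{\mathrm{Cl}})\le e^{D_2s}\lambda^{1-\bar r/2}. \tag{4.4}$$

*Here $D_1$ and $D_2$ depend only on $B$ and $\kappa$.*

*Suppose further that $r=2$, that $s$, $B$ and $\kappa$ are fixed, and that $\nu$ consists of the first $p$ terms of an infinite sequence whose joint distribution with $L$ does not depend on $n$. Then $\mathrm{exc}(\widehat{\mathrm{Cl}})\to0$ whenever $\log p=o(n)$.*

These bounds do not involve $\eta$, so they hold even in case (iii) of section 3.1. The next theorem shows that their order cannot be improved.

**Theorem 4.2.** *Suppose the noise is known to be standard normal, and $p\ge n\ge 3$.*

*(a) Let $0<r<2$. There is $c=c(r)>0$ such that, if $\lambda\le c$, every classifier has $\mathrm{exc}\ge c\lambda^{1-\bar r/2}$ for some distribution satisfying (2.2) with $s=1$. That distribution has equal priors and $\nu=0$ on $\Pi_1$. If $r\ge1$, its shift is nonrandom on $\Pi_2$.*

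*(b) If $\min(s,p)\ge8\log(64n)+1$, every classifier has $\mathrm{exc}\ge\frac14$ for some distribution satisfying (2.2).*

Fix $r<2$, $s$, and a value of $B$ large enough to admit standard normal noise. By the two theorems and (2.3), as $\lambda\to0$,

$$\inf\sup\,\mathrm{exc}\asymp\Big(\frac{\log p}n\Big)^{(2-\bar r)/4},\qquad \inf\sup\,\mathrm{mse}\asymp\Big(\frac{\log p}n\Big)^{(2-\bar r)/2}.$$

For $1\le r<2$ the lower bounds come from problems whose Bayes rule is linear. Dependent shifts, unknown noise and interactions of unlimited order therefore cost only a constant factor. For $r<1$ the rate stays at its value for $r=1$, because different individuals can have different shifted features. Part (b), with $p=n$, shows that $e^{D_2s}$ cannot be replaced by $e^{o(s)}$ when $r<2$.

These are worst-case rates, and we do not study the faster error rates available under margin conditions. The constants given by our proofs are large, and we make no claim about performance in small samples.

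### 4.3 Computing time is governed by the accuracy of calibration

We count arithmetic operations, comparisons and evaluations of elementary functions at unit cost. For $\eta\le\frac14$, put

$$b=\big\lfloor\log(\kappa\lambda)/\log(2\eta)\big\rfloor .$$

In cases (i) and (ii) of section 3.1 we have $2\eta<\kappa\lambda$, so $b=0$.

**Theorem 4.3.** *Assume the conditions for (4.3), with $\eta\le\frac14$, with $s$, $B$ and $\kappa$ fixed, and with $b$ bounded. With probability $1-O(n^{-1})$, we have $|\mathcal H|\le e^sn^{1/2}p^b$, and the classifier is computed in $p^{3b+1}n^{3/2+o(1)}$ operations. In cases (i) and (ii) the number of operations is $p\,n^{3/2+o(1)}$.*

For a converse we use the statistical query model of Kearns (1998). An algorithm in this model does not see individual observations. It adaptively submits functions $h(x,j)$ with values in $[-1,1]$, and for each it receives some number within $\tau$ of $Eh(X,L)$. After $q$ queries it outputs a classifier. It may be randomised.

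**Theorem 4.4.** *Let $0<\eta\le1$, $1\le d\le p$ and $d\,\eta^{r/2}\le1$. There is a family of distributions satisfying (2.1), (2.2) with $s=1$, (4.2) with an absolute constant $B$, and $\max_k|c_k-e^{-1/2}|\le\eta$, that has the following property. If $q+1\le\frac12\tau^2\binom pd$, then for any statistical query algorithm making $q$ queries there are a member of the family, and valid answers, for which*

$$\mathrm{exc}\ge\tfrac14\big\{(\eta/4)^{d/2}-\tau\big\}.$$

To compare the two results, let $1\le r<2$, $\lambda\to0$ and $\eta=\lambda^{1/\beta}$, with $\beta>1/(2-r)$ fixed. Eventually $b\le\beta$, so our method attains the minimax rate in $O(p^{3\beta+3})$ operations.

Now take $\tau=1/n$, which is much finer than sampling error, and let $d$ be the largest integer below $(2-r)\beta$. The bound in Theorem 4.4 is then of larger order than $\lambda^{1-r/2}$. So a statistical query algorithm that is told the $c_k$ only to within $\eta$ needs at least of order $p^{(2-r)\beta-3}$ queries to attain the minimax rate.

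Both exponents grow linearly in $\beta$. If $\eta=\lambda^{o(1)}$, the lower bound applies for every $\beta$, and no polynomial number of queries suffices. This lower bound concerns statistical query algorithms only.

## Appendix A

In A.1 and A.2, $C$ denotes a constant depending only on $B$, and $D$ a constant depending only on $B$ and $\kappa$. Both may change from line to line. We impose finitely many conditions of the form $\kappa\ge C$, and these define $\kappa_0(B)$.

We use Proposition 2.1 of Rio (2009), with exponent 3. If $U,V\in L^3$ and $E(V\mid U)=0$, then

$$\|U+V\|_3^2\le\|U\|_3^2+2\|V\|_3^2. \tag{A.1}$$

### A.1. Lemma for Appendix A.2

For feature $k$, identify a dyadic interval $I$ with the cell $\{x:\hat G_k(x)\in I\}$, and $\psi_I$ with $\psi_I\circ\hat G_k$. We continue to write $|I|=2^{-l}$ when $I$ has level $l$. Let $\mathcal E_1$ be the event that, for all $k$, we have $|\hat c_k-c_k|\le\eta$, $|\hat\chi_k-\chi_k|\le4\lambda$, and

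$$\big|G_k(I)-|I|\big|\le5\lambda|I|^{1/2}\le\tfrac12|I|\qquad\text{for all $I$ of level at most $J$.} \tag{A.2}$$

The second inequality in (A.2) holds because $|I|\ge100\lambda^2$.

At levels $l\ge1$, $G_k(I)$ is a sum of $m$ uniform spacings, where $\big|m-n|I|\big|\le1$. Hence $P\{G_k(I)\le x\}=P\{\mathrm{Bi}(n,x)\ge m\}$. At $x=|I|\pm5\lambda|I|^{1/2}$ we have $|m-nx|\ge4n\lambda|I|^{1/2}$. Bernstein's inequality then bounds each of the two tail probabilities by $p^{-4}$. There are at most $n$ intervals for each feature. With (3.1) and the bound for $\hat\chi_k$ in section 3.1, this gives $P(\mathcal E_1)\ge1-C/n$.

Fix $k$ and drop it from the notation, except in $\nu_k$. Let $\gamma(x)=E\phi(x-\nu_k)$ be the density of $G$. For $|t|\le1$ put

$$\rho_t(x)=\phi(x-t)/\gamma(x),\qquad z=|t|+E|\nu_k|\le2 .$$

Let $\bar\rho_t$ be the conditional expectation of $\rho_t$, under $G$, given the cell of level $J$. We may regard it as a step function on $[0,1]$. For $I$ of level $l<J$, define

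$$a_I(t)=2^l\int_0^1\psi_I\bar\rho_t\,du,\qquad a_I^*(t)=2^l\int\psi_I\rho_t\,dG,\qquad \mu_I=\int\psi_I\,dG .$$

By (A.2), $|\mu_I|\le8\lambda2^{-l/2}$. Norms in the next lemma are taken under $G$.

**Lemma A.1.** *On $\mathcal E_1$, for $|t|\le1$, $l<J$, and $I$ of level $l$,*

$$\|\rho_t\|_3^2\le1+Cz^2,\qquad \int\rho_t^{-3}\,dG\le1+Cz^2,\qquad \|\rho_t-\bar\rho_t\|_3^2\le Dz^2\lambda, \tag{A.3}$$

$$\bar\rho_t=1+\sum_{H\text{ of level}<J}a_H(t)(\psi_H-\mu_H),\qquad \sum_{H\text{ of level }l}|a_H(t)|\le Cz\,2^{\epsilon l}, \tag{A.4}$$

$$\int_I\rho_t\,dG\le C\,2^{-(1-\epsilon)l},\qquad |a_I^*(t)-a_I(t)|\le C\lambda\,2^{(1/2+\epsilon)l}. \tag{A.5}$$

*Proof.* Fix $x$ and write $N=N(x)$. Let $\|f\|_*$ be the supremum of $|f|$ plus the variation of $f$, over $[-|x|,|x|]$. This norm is submultiplicative. For $|t'|\le1$, the function

$$F_{t'}(v)=\log\phi(v-t')-\log\phi(v-t)=\int_{t'}^t\sigma(v-u)\,du$$

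satisfies $\|F_{t'}\|_*\le|t-t'|N\le2N$. Since $1/\rho_t=E\exp(F_{\nu_k})$, we have $e^{-2N}\le\rho_t\le e^{2N}$ on the interval, and $\|1/\rho_t-1\|_*\le zNe^{2N}$. Passing to the reciprocal multiplies this bound by at most $e^{4N}$. Hence

$$\|\rho_t-1\|_*\le z\,M(x),\qquad\text{where } M(x)=e^{7N(x)}.$$

Also $\gamma\le e^N\phi$, so (4.2) gives $\int M^{24}\,dG\le B$. By Hölder's inequality, for any Borel set $S$,

$$\int_S|\rho_t-1|^q\,dG\le Cz^q\,G(S)^{1-q\epsilon},\qquad q=1,3. \tag{A.6}$$

Call a cell of level $l\le J$ interior if it is neither the first nor the last of its level. If $x$ lies in an interior cell, then $G$ gives mass at least $2^{-l-1}$ to each side of $x$, and hence to $\{v:|v|\ge|x|\}$. Since $M$ is nondecreasing in $|x|$, it follows that $M(x)^{24}\le2^{l+1}B$. Therefore

$$\sum_{I\text{ interior, of level }l}\mathrm{osc}_I(\rho_t)\le Cz\,2^{\epsilon l}, \tag{A.7}$$

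where $\mathrm{osc}_I$ denotes oscillation over the cell $I$.

The first part of (A.3) follows from (A.1), (A.6) and $\int\rho_t\,dG=1$. The second follows on integrating the Taylor bound

$$\rho_t^{-3}\le1-3(\rho_t-1)+6(\rho_t-1)^2\max(1,\rho_t^{-5})\le 1-3(\rho_t-1)+6z^2e^{24N}.$$

For the third, use (A.7) on the interior cells of level $J$. On each of the other two cells use $\int|\rho_t-\bar\rho_t|^3\,dG\le8\int|\rho_t-1|^3\,dG$ and (A.6). This gives $\|\rho_t-\bar\rho_t\|_3^3\le Cz^32^{-(1-3\epsilon)J}$. So the squared norm is at most $Cz^22^{-7J/12}\le Dz^2\lambda$, because $2^{-J}<2\kappa\lambda^2$.

The identity in (A.4) is the Haar expansion of $\bar\rho_t$, with its constant determined by $\int\bar\rho_t\,dG=1$. By (A.2) and (A.6),

$$2^l\int_I|\bar\rho_t-1|\,du\le2^{l+1}\int_I|\rho_t-1|\,dG\le Cz\,2^{\epsilon l}. \tag{A.8}$$

This bounds $|a_I(t)|$ for the first and last cells. For interior cells $|a_I(t)|\le\mathrm{osc}_I(\rho_t)$, and (A.7) completes the proof of (A.4).

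The first part of (A.5) follows from (A.2) and (A.6). For the second, let $v_I=2^l\int_I\bar\rho_t\,du$, which is at most $C2^{\epsilon l}$ by (A.8). On $I$ we have $\bar\rho_t=v_I+\sum_{H\subseteq I}a_H\psi_H$. The function $\psi_I$ is constant on each $H\subsetneq I$, so

$$2^{-l}(a_I^*-a_I)=v_I\mu_I+a_I\{G(I)-|I|\}+\sum_{H\subsetneq I}\pm\,a_H\mu_H .$$

By (A.2) and (A.4), the right-hand side is at most $C\lambda\sum_{h\ge l}2^{-(1/2-\epsilon)h}$ in absolute value. This proves (A.5). $\square$

### A.2. Proof of Theorem 4.1

Condition on the first half and the calibration, and suppose that $\mathcal E_1$ holds. We write $d=|A|$.

*Step 1: The search misses only small interactions.* Since $E(e^{\mathrm iX_k}\mid\nu)=c_ke^{\mathrm i\nu_k}$,

$$16w_k=2|\hat c_k|^2-\mathrm{Re}\big\{\overline{\hat c_k}\,(c_ke^{\mathrm i\nu_k}+\hat\chi_k)\big\}+7\eta .$$

Replacing $\hat c_k$ and $\hat\chi_k$ by $c_k$ and $\chi_k$ turns the first two terms into $16u_k$, where $u_k$ is given by (4.1). It changes them by at most $4\eta+2\eta+4\lambda\le7\eta$. Also $0.45t^2\le1-\cos t\le t^2/2$ for $|t|\le1$. Hence

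$$u_k\le w_k\le u_k+\tfrac78\eta\le1,\qquad u_k\le\tfrac1{16},\qquad \sum_ku_k\le\frac s{16},\qquad \zeta_k\le9B\,w_k^{1/2}. \tag{A.9}$$

Let $\mathcal E_2$ be the event that $|\hat e(A)-e(A)|\le\kappa\lambda|A|$ for all $A$. By Hoeffding's inequality it fails with probability at most $\sum_{d\ge1}2p^{d-\kappa^2d^2/2}\le C/n$. The quantity $e(A)$ cannot decrease when elements are removed from $A$. So on $\mathcal E_2$,

$$e(A)\ge3\kappa\lambda|A|\ \Longrightarrow\ A\in\mathcal H\ \Longrightarrow\ e(A)\ge\kappa\lambda|A|. \tag{A.10}$$

Suppose $A$ is nonempty and $y(A)>3\kappa\lambda d^2$. If some $k\in A$ has $\{k\}\notin\mathcal H$, then $e(\{k\})<3\kappa\lambda$. Lemma 4.1(a) gives $e(A\setminus\{k\})\ge3\kappa\lambda d$, so $A\setminus\{k\}\in\mathcal H$. If instead every singleton in $A$ belongs to $\mathcal H$, then Lemma 4.1(b) and (A.10) express $A$ as a union of three members of $\mathcal H$. In both cases $A\in\mathcal C$. By (A.9), $m_A\le(9B)^dy(A)$. So for nonempty $A$,

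$$A\notin\mathcal C\ \Longrightarrow\ m_A\le D^d\lambda. \tag{A.11}$$

*Step 2: Accuracy of the coefficients.* Restore the subscript $k$, and put $\pi_j=P(L=j)$. Given $(\nu,L)$, the $X_k$ are independent, with densities $\rho_{k,\nu_k}$ relative to $G_k$. Thus

$$\Lambda_j(x)=E\Big\{\mathbf 1(L=j)\prod_{k=1}^p\rho_{k,\nu_k}(x_k)\Big\}.$$

Define $\bar\Lambda_j$ in the same way, with $\bar\rho$ in place of $\rho$. By (A.4), $\bar\Lambda_j=\pi_j+\sum_\alpha\theta_{j\alpha}\Psi_\alpha^0$, where

$$\theta_{j\alpha}=E\Big\{\mathbf 1(L=j)\prod_{k\in A}a_{k,I_k}(\nu_k)\Big\},\qquad \Psi^0_\alpha(x)=\prod_{k\in A}\{\psi_{I_k}(x_k)-\mu_{k,I_k}\}.$$

The indices that share a set $A$ and a vector of levels $\vec l=(l_k)_{k\in A}$ form a *block*. Write $|\vec l\,|$ for their common value of $|\alpha|$. By (A.4),

$$\sum_{\alpha\in(A,\vec l\,)}|\theta_{j\alpha}|\le C^d\,2^{\epsilon|\vec l\,|}\,m_A . \tag{A.12}$$

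The mean of $\hat\theta_{j\alpha}$ is given by the formula for $\theta_{j\alpha}$, with $a^*$ in place of $a$. By (A.4) and (A.5), both $|a_I|$ and $|a_I^*|$ are at most $C2^{\epsilon l}$. Replacing one factor at a time, and using (A.5), we bound the bias by $C^d\lambda2^{(1/2+\epsilon)|\alpha|}$.

The variables averaged in $\hat\theta_{j\alpha}$ are bounded by $2^{|\alpha|}$. By (A.5), their second moment is at most $C^d2^{(1+\epsilon)|\alpha|}$. Bernstein's inequality shows that, except with probability $2p^{-5d}$,

$$|\hat\theta_{j\alpha}-E\hat\theta_{j\alpha}|\le C^d\big\{\lambda2^{(1+\epsilon)|\alpha|/2}+\lambda^22^{|\alpha|}\big\}.$$

If $|\alpha|\le J$ then $\lambda2^{|\alpha|/2}\le1$. There are at most $(2^Jp)^d\le p^{2d}$ indices with $|A|=d$. So for $\kappa\ge C$, the event

$$\mathcal E_3=\big\{|\hat\theta_{j\alpha}-\theta_{j\alpha}|\le\tau_\alpha\ \text{ for } j=1,2\text{ and all }\alpha\text{ with }|\alpha|\le J\big\}$$

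fails with probability at most $C/n$.

*Step 3: The effect of thresholding.* From now on suppose that $\mathcal E_2$ and $\mathcal E_3$ also hold. Put $\Delta_\alpha=\tilde\theta_{j\alpha}-\theta_{j\alpha}$. We claim that, for every index $\alpha$,

$$|\Delta_\alpha|\le\min\big\{|\theta_{j\alpha}|,\ D^d\lambda\,2^{(1/2+\epsilon)|\alpha|}\big\}. \tag{A.13}$$

If $\tilde\theta_{j\alpha}\neq0$, then $|\Delta_\alpha|\le\tau_\alpha<|\theta_{j\alpha}|$. Otherwise $|\Delta_\alpha|=|\theta_{j\alpha}|$, and one of three cases applies.

- If $A\in\mathcal C$ and $|\alpha|\le J$, then $|\theta_{j\alpha}|\le3\tau_\alpha$.
- If $A\notin\mathcal C$, use (A.11) and (A.12).
- If $|\alpha|>J$, use (A.12), together with $m_A\le2^d$ and $1<\kappa^{1/2}\lambda2^{|\alpha|/2}$.

This proves (A.13). Next, when $\kappa\ge C$, the inequality $|\theta_{j\alpha}|>\tau_\alpha$ and (A.12) force $m_A>\lambda$. Hence

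$$|\tilde\theta_{j\alpha}|\le2|\theta_{j\alpha}|\,\mathbf 1(m_A>\lambda). \tag{A.14}$$

*Step 4: Error of $\hat\Lambda_j$.* Norms are now taken under $Q$. Let

$$R=\lambda+\sum_{A\ne\emptyset}D^{|A|}\min(m_A^2,\lambda m_A),$$

with $D$ sufficiently large. Write $\hat\Lambda_j-\Lambda_j=(\hat\pi_j-\pi_j)+F_1+F_2+F_3$, where

$$F_1=\sum_\alpha\Delta_\alpha\Psi^0_\alpha,\qquad F_2=\sum_\alpha\tilde\theta_{j\alpha}(\Psi_\alpha-\Psi^0_\alpha),\qquad F_3=\bar\Lambda_j-\Lambda_j .$$

We begin with $F_1$. Within a block the $\Psi_\alpha$ have disjoint supports, each of $Q$-measure at most $2^{d-|\vec l\,|}$. By (A.12) and (A.13), sums over a block satisfy

$$\Big(\sum|\Delta_\alpha|^3\Big)^{2/3}\le\sum\Delta_\alpha^2\le D^d\,2^{(1/2+2\epsilon)|\vec l\,|}\min(m_A^2,\lambda m_A).$$

Let $E_k$ denote integration over $x_k$ with respect to $G_k$. Then $\Psi_\alpha^0=\prod_{k\in A}(1-E_k)\Psi_\alpha$, and each $1-E_k$ has norm at most 2 on $L^3$. Since $-\frac13+\frac14+\epsilon=-\frac1{24}$,

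$$\Big\|\sum_{\alpha\in(A,\vec l\,)}\Delta_\alpha\Psi^0_\alpha\Big\|_3\le D^d\,2^{-|\vec l\,|/24}\min(m_A^2,\lambda m_A)^{1/2}.$$

Let $F_{1A}$ be the part of $F_1$ belonging to the set $A$. Summing over $\vec l$ costs a factor $(1-2^{-1/24})^{-d}$, so $\|F_{1A}\|_3^2\le D^d\min(m_A^2,\lambda m_A)$. By (A.1), any $f\in L^3$ satisfies $\|f\|_3^2\le\|E_kf\|_3^2+2\|(1-E_k)f\|_3^2$. Applying this for $k=1,\ldots,p$ in turn gives

$$\|F_1\|_3^2\le\sum_A2^{|A|}\|F_{1A}\|_3^2\le R .$$

For $F_2$, recall that $|\mu_I|\le8\lambda2^{-l/2}$, and note that $\|\psi_I\|_3\le C2^{-l/3}$. Replacing one factor at a time gives $\|\Psi_\alpha-\Psi_\alpha^0\|_3\le C^d\lambda2^{-|\alpha|/3}$. By (A.12) and (A.14), after summing over $\vec l$,

$$\|F_2\|_3\le\sum_{A\ne\emptyset}C^{|A|}\lambda m_A\,\mathbf 1(m_A>\lambda)\le R .$$

For $F_3$, fix $\nu$ and write $\rho_k=\rho_{k,\nu_k}(x_k)$. Then

$$\prod_k\rho_k-\prod_k\bar\rho_k=\sum_k\Big(\prod_{h<k}\rho_h\Big)(\rho_k-\bar\rho_k)\Big(\prod_{h>k}\bar\rho_h\Big).$$

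Under $Q$ the summands are martingale differences, if we first reveal all the cells of level $J$ and then $x_1,x_2,\ldots$ in order. We have $\|\bar\rho_h\|_3\le\|\rho_h\|_3$ and $\sum_k\zeta_k^2\le4s$. So by (A.1) and (A.3), the squared norm of the sum is at most

$$2\sum_kD\zeta_k^2\lambda\prod_h(1+C\zeta_h^2)\le e^{Ds}\lambda .$$

Minkowski's inequality gives the same bound for $\|F_3\|_3^2$. Altogether,

$$\|\hat\Lambda_j-\Lambda_j\|_3^2\le e^{Ds}\big\{(\hat\pi_j-\pi_j)^2+R+R^2\big\}. \tag{A.15}$$

*Step 5: From $\hat\Lambda_j$ to $\hat g$.* Put $\Lambda=\Lambda_1+\Lambda_2$, which is the density of $X$ with respect to $Q$. We have

$$\Lambda(\hat g-g)=\hat g\Lambda_2-(1-\hat g)\Lambda_1,\qquad \hat g\hat\Lambda_2^+-(1-\hat g)\hat\Lambda_1^+=0 .$$

Therefore $\Lambda|\hat g-g|\le F$, where $F=\sum_j|\hat\Lambda_j-\Lambda_j|$. By Hölder's inequality,

$$\int(\hat g-g)^2\Lambda\,dQ\le\int F^2\Lambda^{-1}\,dQ\le\|F\|_3^2\,\|\Lambda^{-1}\|_3 .$$

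Jensen's inequality and (A.3) give $\int\Lambda^{-3}\,dQ\le E\prod_k(1+C\zeta_k^2)\le e^{Cs}$.

Now substitute (A.15) and take expectations. The loss never exceeds 1, so we may assume $R\le1$. The three events fail with total probability at most $C/n\le C\lambda$, and $E(\hat\pi_j-\pi_j)^2\le1/n$. This proves (4.3).

For $1\le r\le2$ we have $\min(m_A^2,\lambda m_A)\le\lambda^{2-r}m_A^r$ and $\lambda\le\lambda^{2-r}$. Also $\sum_k\zeta_k^r\le4s$. So by Jensen's inequality,

$$\sum_AD_1^{|A|}m_A^r\le E\prod_k(1+D_1\zeta_k^r)\le e^{4D_1s}. \tag{A.16}$$

With (2.3), this gives (4.4). If $r<1$, then (2.2) also holds with $r=1$. Finally, for a fixed infinite sequence, (A.16) with $r=2$ shows that $\sum_AD_1^{|A|}m_A^2<\infty$, the sum being over all finite sets. By dominated convergence, the right-hand side of (4.3) tends to zero as $\lambda\to0$. $\square$

### A.3. Proof of Theorem 4.2

*Part (a).* When $\lambda$ is small, $n$ and $p$ are large. Among the $m$-element subsets of $\{1,\ldots,p\}$, the proportion that meet a given one in more than $m/2$ points is at most $2^m(m/p)^{m/2}$. Greedy selection therefore gives a family $\mathcal S$ of $m$-element sets, with pairwise intersections of size at most $m/2$, such that

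$$\log|\mathcal S|\ge\tfrac12m\log\{p/(4m)\}.$$

To each $S\in\mathcal S$ we attach a distribution with equal priors and $\nu=0$ on $\Pi_1$. Let $\varrho_S$ be the likelihood ratio of $\Pi_2$ to $\Pi_1$. Let $K$ be the Kullback–Leibler divergence of the training sample from its distribution when $\nu\equiv0$.

If $r\ge1$, take $m=\lfloor\lambda^{-r}\rfloor\le p^{r/2}$. On $\Pi_2$ let $\nu_k=\omega\lambda\,\mathbf 1(k\in S)$, where $\omega\le1$ is a small constant. Then $K=\frac12\omega^2m\log p$. With $\delta=\omega\lambda m^{1/2}\le1$, we have $\varrho_S=\exp(\delta Z_S-\delta^2/2)$. Under $\Pi_1$, for $S\ne S'$, the pair $(Z_S,Z_{S'})$ is standard bivariate normal with correlation in $[0,\frac12]$. The event $\{Z_S\ge1,\ Z_{S'}\le-1\}$ shows that, under $\Pi_1$,

$$P\big(\varrho_S\ge1+\tfrac12\delta,\ \varrho_{S'}\le1-\tfrac12\delta\big)\ge c_0 \tag{A.17}$$

for an absolute constant $c_0>0$.

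If $r<1$, take $m=\lceil1/(\omega\lambda)\rceil$, so that $m\le p^{2/3}$ for small $\lambda$. On $\Pi_2$ let $\nu$ be the $k$th unit vector, with $k$ uniform on $S$. Then

$$\varrho_S=1+m^{-1}\sum_{k\in S}(e^{x_k-1/2}-1).$$

Bounding the divergence by $\chi^2$ gives $K\le n(e-1)/m\le2\omega^2m\log p$. Put $\delta=m^{-1/2}$. Then $\varrho_S=1+\delta(U+V)$ and $\varrho_{S'}=1+\delta(U+V')$. Here $U$, $V$ and $V'$ are $m^{-1/2}$ times the sums over $S\cap S'$, $S\setminus S'$ and $S'\setminus S$, and they are independent under $\Pi_1$. Since $\mathrm{var}\,U<1$, we have $P(|U|\le2)\ge\frac34$. Each of $V$ and $V'$ has between $m/2$ and $m$ terms. By the central limit theorem, $P(V\ge3)$ and $P(V'\le-3)$ are bounded below for large $m$. So (A.17) holds again.

In both cases $\delta\asymp\lambda^{1-\bar r/2}$. For small $\omega=\omega(r)$ and small $\lambda$ we have $(K+\log2)/\log|\mathcal S|\le\frac12$. By Fano's inequality, any estimator of $S$ is then wrong with average probability at least $\frac12$.

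Under $S$, the excess error of a fixed rule is the integral of $\frac12|\varrho_S-1|$, with respect to $\Pi_1$, over the set where the rule differs from the Bayes rule. By (A.17), its excess errors under $S$ and $S'$ sum to at least $c_0\delta/4$. Estimate $S$ by the member of $\mathcal S$ under which the trained rule has least excess error. When this estimate is wrong, the true excess error is at least $c_0\delta/8$. Hence $\mathrm{exc}\ge c_0\delta/16$ for some $S$.

*Part (b).* Let $d=\lceil8\log(64n)\rceil\le\min(s,p)$. Hoeffding's inequality and greedy selection give at least $e^{d/8}$ points of $\{-1,1\}^d$ at pairwise Hamming distance at least $d/4$. Keep $8n$ of them, pad them with zeros, and let $\nu$ be uniform on the result. Attach a label to each of these points by an independent toss of a fair coin.

The points are at least $d^{1/2}$ apart. So the one nearest to $X$ differs from $\nu$ with probability at most $8ne^{-d/8}\le\frac18$, which bounds the Bayes error. With probability at least $\frac34$, the shift of a new observation has not occurred in the training sample. Averaged over the coin tosses, any classifier therefore has error at least $\frac38$. $\square$

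### A.4. Proof of Theorem 4.3

Work on $\mathcal E_1\cap\mathcal E_2$, and let $A\in\mathcal H$. By (A.10), and because $e(\emptyset)=1$, we have $e(A)\ge\kappa\lambda$. Put $U(A')=E\prod_{k\in A'}2u_k$. Expanding $\prod_{k\in A}(u_k+\eta)$ and using (A.9), we obtain

$$\kappa\lambda\le e(A)\le2^{-|A|}\sum_{S\subseteq A}(2\eta)^{|S|}\,U(A\setminus S).$$

So some $S\subseteq A$ has $(2\eta)^{|S|}U(A\setminus S)\ge\kappa\lambda$. Neither factor exceeds 1. Hence $|S|\le b$ and $U(A\setminus S)\ge\kappa\lambda$.

There are at most $2p^b$ such sets $S$. Since $\sum_{A'}U(A')=E\prod_k(1+2u_k)\le e^{s/8}$, at most $e^{s/8}/(\kappa\lambda)$ sets $A'$ have $U(A')\ge\kappa\lambda$. As $\lambda\ge n^{-1/2}$ and $n\le p$,

$$|\mathcal H|\le e^sn^{1/2}p^b,\qquad |\mathcal C|\le p|\mathcal H|+|\mathcal H|^3=O(p^{3b+1}n^{1/2}).$$

By the inequality of arithmetic and geometric means, $U(A')\le\{s/(8|A'|)\}^{|A'|}$. So every member of $\mathcal H$ or $\mathcal C$ has at most $d^*=O(\log n/\log\log n)$ elements. Since $J\le\log_2n$, the number of blocks with $|\vec l\,|\le J$ for one candidate set is at most $\binom{J+d^*}{d^*}=n^{o(1)}$. An observation contributes to exactly one index in a block. Hence all the nonzero coefficients for one candidate set are found, by sorting, in $n^{1+o(1)}$ operations.

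The search evaluates $\hat e$ at most $p|\mathcal H|$ times, each at cost $n^{1+o(1)}$. The values $\hat G_k(X_{ik})$ and $\hat\chi_k$, and the calibration in cases (i) and (ii), cost $O(pn\log n)$. The total is $p^{3b+1}n^{3/2+o(1)}$. $\square$

### A.5. Proof of Theorem 4.4

Put $\omega=\eta^{1/2}$, and code the label as $Y=3-2L\in\{-1,1\}$. Let $X_k=\omega\xi_k+V_k$, where the $\xi_k$ are random signs, the $V_k$ are standard normal, and all are independent. For each $d$-element set $S$, let $P_S$ be the distribution under which $Y=\prod_{k\in S}\xi_k$. Let $P_0$ be the distribution under which $Y$ is an independent random sign.

Each $P_S$ has the form (2.1). For $k\in S$ take $\nu_k=\omega\xi_k$ and $W_k=V_k$. For $k\notin S$ take $\nu_k=0$ and $W_k=X_k$. Then $\sum_k|\nu_k|^r=d\eta^{r/2}\le1$. The function $\sigma_k(x)$ is $-x$ or $-x+\omega\tanh(\omega x)$, and $c_k$ is $e^{-1/2}$ or $e^{-1/2}\cos\omega$. So (4.2) holds with an absolute constant, and $|c_k-e^{-1/2}|\le\eta$.

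Since $E(\xi_k\mid X_k)=\tanh(\omega X_k)$,

$$dP_S/dP_0=1+f_S,\qquad f_S(x,y)=y\prod_{k\in S}\tanh(\omega x_k).$$

The $f_S$ are orthogonal in $L^2(P_0)$ and have norm at most 1. By Bessel's inequality, if $|h|\le1$ then $|E_Sh-E_0h|>\tau$ for at most $\tau^{-2}$ sets $S$.

Fix the algorithm's random seed, and answer every query by its $P_0$ expectation. Let $\hat Y(x)$ be the resulting classifier, and treat $y\hat Y(x)$ as one further query; its $P_0$ expectation is zero. Since $(q+1)\tau^{-2}\le\frac12\binom pd$, for at least half of the sets $S$ all the answers are valid under $P_S$, and $E_S\{Y\hat Y(X)\}\le\tau$.

For the Bayes rule the corresponding expectation is

$$\{E|\tanh(\omega X_1)|\}^d=\{2\Phi(\omega)-1\}^d\ge(\omega/2)^d .$$

So for those sets $S$ the excess error is at least $\frac12\{(\eta/4)^{d/2}-\tau\}$.

Under $P_S$, let each answer be $E_0h$ when that is valid, and $E_Sh$ otherwise. Excess error is never negative, so averaging over $S$ and the seed proves the theorem. $\square$
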